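\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Much Compression Is Free? Sharp Worst-Case Rates for the Observer-Based Distributed Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression shortens the messages of a distributed algorithm, but the extra iterations may cancel the saving. We determine this trade-off, up to absolute constants, for the primal-dual algorithm with observer-based spatio-temporal compression, run with the best constant gains. The local objectives are smooth and strongly convex with condition number $\kappa$, the graph is undirected with Laplacian condition number $\chi$, and the compressor is deterministic with tracking time $\omega$. Over linear compressors, the worst-case number of iterations per digit of accuracy is $\Theta(\kappa+\omega\sqrt{\kappa\chi})$. Thus, in dimension $d\le\sqrt{\kappa/\chi}$, one scalar per iteration gives the same order of rate as centralized gradient descent. Over all compressors with tracking time $\omega$, including contractive ones, the number is $\Theta(\kappa+\omega\sqrt{\kappa\chi}+\omega\kappa^{2/3}\chi^{1/3})$. The lower bounds use quadratics on four nodes and hold for $\kappa,\chi\ge2$ and $\omega,d\ge4$. Finally, for $\chi\ge2$ and sufficiently large $d$ and $\kappa/\chi$, direct compression by cyclic scalarization needs $\Omega(d\kappa^{2/3}\chi^{1/3})$ iterations per digit in the worst case, whatever its constant gains.
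\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize the sum of their private objectives by exchanging messages with their neighbors. One of the simplest methods with linear convergence is the primal-dual algorithm, which adds proportional and integral consensus feedback to local gradient steps \cite{WE,Kia}. Its messages have the dimension of the decision variable, so it is natural to compress them.

Most compressors act in space: they quantize or sparsify the current vector. Others act in time, for example by sending one scalar projection along a changing direction \cite{Scalar,Rostami}. Ren et al.\ \cite{ST} placed both kinds in the class of spatio-temporal (ST) compressors; see also \cite{Flow}. They studied two primal-dual algorithms. In DPD-DC the states are compressed directly. In DPD-OC the neighbors run observers driven by compressed errors. Their simulations show savings in total traffic and favor DPD-OC, and they point out that a rigorous comparison of the two rates is difficult \cite[Remark 5]{ST}.

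Such savings are not explained by the usual analyses, which slow the gradient steps down to the speed of the compressor. In the bounds we know for single-loop decentralized methods without momentum \cite{ST,LEAD,Free,COLD}, the condition number $\kappa$ is multiplied by the compression parameter. Shorter messages are then paid for by proportionally more iterations. Savings have been proved with other ingredients: random communication schedules \cite{ProxSkip,RandProx}, inner solvers \cite{Sadiev}, or independent unbiased compressors and a server \cite{He}. One can also simulate an accelerated method \cite{Scaman,OPAPC} by waiting until a whole vector has been delivered, or by repeating the compression, as in \cite{Huang,Ascent}, at a logarithmic cost.

We show that the plain deterministic iteration already saves communication, and we find how much. Let $\chi$ be the condition number of the Laplacian, and let $\omega$ be the time the compressor needs to track its input (Definition \ref{def:track}). All results concern constant gains and smooth, strongly convex local objectives on an undirected graph. Complexities count iterations per digit of accuracy.
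\begin{itemize}
\item With any linear ST compressor, DPD-OC has complexity $O(\kappa+\omega\sqrt{\kappa\chi})$. Compression is therefore free, up to a constant factor, for $\omega\le\sqrt{\kappa/\chi}$. Beyond this threshold the algorithm has the accelerated dependence $\sqrt{\kappa\chi}$, without a momentum variable, an inner loop or randomness.
\item With any compressor of tracking time $\omega$, such as Top-$k$, the complexity is $O(\kappa+\omega\sqrt{\kappa\chi}+\omega\kappa^{2/3}\chi^{1/3})$. Compression is free for $\omega\le(\kappa/\chi)^{1/3}$.
\item Both bounds are sharp over their classes of compressors, for $\kappa,\chi\ge2$, $\omega\ge4$ and dimension $d\ge4$. So the worst-case exponent of $\kappa$ in the cost of compression is $1/2$ for linear compressors and $2/3$ in general.
\item With cyclic scalarization, DPD-DC has worst-case complexity $\Omega(d\kappa^{2/3}\chi^{1/3})$, for $\chi\ge2$ and large $d$ and $\kappa/\chi$. If also $d\ge\sqrt{\kappa/\chi}$, it is slower than DPD-OC with the same compressor by a factor of order at least $(\kappa/\chi)^{1/6}$. This settles the comparison raised in \cite{ST} in that regime.
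\end{itemize}
The order $\omega\sqrt{\kappa\chi}$ is not itself new: for coordinate schedules, waiting for whole vectors in an accelerated method attains it with fewer gradients. What is new, to our knowledge, is that the unmodified algorithm attains it, together with the exponent $2/3$ and the two separations.

We work in discrete time, where messages can be counted. Section \ref{sec:pf} states the problem, Section \ref{sec:oc} treats DPD-OC, Section \ref{sec:dc} treats DPD-DC, and Section \ref{sec:con} concludes. The proofs are in the Appendices.

\noindent{\bf Notations.} $\|\cdot\|$ is the Euclidean norm and $\otimes$ is the Kronecker product. A Laplacian $L$ acts on stacked vectors as $L\otimes I_d$. We write $\|y\|_L^2=\ip{y}{Ly}$, and $\Pi$ for the orthogonal projection onto the range of $L$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute too, except in $O((1-\gamma)^t)$.

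\section{Problem Formulation}\label{sec:pf}

\subsection{Distributed Optimization}

Each of $n\ge2$ nodes holds a function $f_i:\R^d\to\R$. The goal is the minimizer $s^*$ of $\sum_i f_i$.

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient. We put $\kappa=L_f/\mu$.
\end{assumption}

\begin{assumption}\label{as:g}
The weighted graph is undirected and connected. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We put $\chi=\lambda_n/\lambda_2$ and scale the weights so that $\lambda_n=1$.
\end{assumption}

Assumption \ref{as:f} is stronger than that of \cite{ST}, where only the sum is strongly convex. For gains $a,b,\eta>0$, consider
\begin{equation}\label{eq:alg}
\begin{aligned}
x_i(t+1)&=x_i(t)-\eta\nabla f_i(x_i(t))-v_i(t)-a\textstyle\sum_jL_{ij}\hat x_j(t),\\
v_i(t+1)&=v_i(t)+b\textstyle\sum_jL_{ij}\hat x_j(t),\qquad v_i(0)=0 .
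\end{aligned}
\end{equation}
Given a compressor $\Cb:\R^d\times\mathbb N\to\R^d$, the vectors $\hat x_j$ are formed in one of two ways:
\begin{align}
\text{DPD-OC:}\quad&\hat x_j(t+1)=\hat x_j(t)+\Cb(x_j(t)-\hat x_j(t),t),\label{eq:oc}\\
\text{DPD-DC:}\quad&\hat x_j(t)=\Cb(x_j(t),t).\label{eq:dc}
\end{align}
In \eqref{eq:oc}, $\hat x_j(0)$ is arbitrary but known to node $j$ and its neighbors. These are Algorithms 2 and 1 of \cite{ST}, after rescaling $v_i$ and absorbing the observer stepsize into $\Cb$. Each iteration uses one gradient and one compressed message per node.

We say that the gains \emph{guarantee the rate} $\gamma\in(0,1)$ for a family of objectives and compressors if $\|x_i(t)-s^*\|^2=O((1-\gamma)^t)$ for all $i$, every member of the family and all initial values $x(0),\hat x(0)$. The complexity is $1/\gamma$.

\subsection{Spatio-Temporal Compressors and Their Tracking Time}

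In \cite{ST}, an ST compressor is a linearly bounded map for which $y(t+1)=y(t)-\Cb(y(t),t)$ is uniformly globally exponentially stable, once the stepsize is absorbed. An observer must follow a moving signal, so we use the input-to-state form of this property.

\begin{definition}\label{def:track}
The compressor $\Cb$ has \emph{tracking time} $\omega$ if there are $\Gamma,\tau\ge1$ with $\Gamma\tau\le\omega$ such that every solution of
\begin{equation}\label{eq:track}
y(t+1)=y(t)-\Cb(y(t),t)+\xi(t),
\end{equation}
with any input $\xi$, satisfies
\[
\|y(t)\|\le\Gamma(1-1/\tau)^t\|y(0)\|+\Gamma\sum_{s<t}(1-1/\tau)^{t-1-s}\|\xi(s)\| .
\]
We write $\Sc(\omega)$ for this class, and $\Lc(\omega)$ for its members that are linear in $y$.
\end{definition}

\begin{proposition}\label{prop}
a) Every linear ST compressor belongs to $\Lc(\omega)$ for some finite $\omega$.
b) Suppose that $\Cb(\cdot,t)$ keeps a prescribed set of coordinates and zeroes the others, and that each coordinate is kept at least once in any $T$ consecutive iterations. Then $\Cb\in\Lc(4T)$.
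c) If $\|y-\Cb(y,t)\|\le(1-1/\omega)\|y\|$ for all $y,t$, then $\Cb\in\Sc(\omega)$.
\end{proposition}

Part b) covers periodic communication, and the \emph{cyclic scalarization} $\Cb_{\rm cyc}$, which keeps only coordinate $t\bmod d$ and has $\omega=4d$. This is $\Cb_{1a}$ in \cite{ST}. We call the maps in c) \emph{$\omega$-contractive}. Top-$k$ is one, with $\omega=2d/k$. We do not claim that every nonlinear ST compressor has a finite tracking time.

\noindent{\bf Problem of Interest.}
\begin{itemize}
\item[Q1)] How large can $\omega$ be before the algorithm must slow down, and what is the cost beyond that point?
\item[Q2)] Does the answer depend on the type of compressor, or on the choice between \eqref{eq:oc} and \eqref{eq:dc}?
\end{itemize}

\section{Rates under Observer-based Compression}\label{sec:oc}

In Theorems \ref{th:lin} and \ref{th:gen}, $\theta=c_0/\omega$ for a sufficiently small absolute constant $c_0$. The constant in $O((1-\gamma)^t)$ is at most a polynomial in $\kappa,\chi,\omega$ times the initial error $\|x_0\|^2+\|u_0\|^2+\|e_0\|^2$ defined in Appendix \ref{app:pre}.

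\subsection{Linear Compressors}

\begin{theorem}\label{th:lin}
Let Assumptions \ref{as:f} and \ref{as:g} hold, and let $\Cb\in\Lc(\omega)$. With
\[
a=2\theta,\qquad b=\theta^2,\qquad \eta L_f=\min\{\tfrac12,\ \theta\sqrt{\kappa/\chi}\},
\]
DPD-OC satisfies $\|x_i(t)-s^*\|^2=O((1-\gamma)^t)$, where $1/\gamma\le K(\kappa+\omega\sqrt{\kappa\chi})$.
\end{theorem}

Without compression, \eqref{eq:alg} needs at least $\kappa/4$ iterations per digit by \eqref{eq:cons} below, each with $d$ scalars per node. With $\Cb_{\rm cyc}$ it needs $O(\kappa+d\sqrt{\kappa\chi})$ iterations, each with one scalar. For $\kappa\ge\chi$, the worst-case traffic per digit therefore falls by a factor of order at least $\min\{d,\sqrt{\kappa/\chi}\}$.

\begin{remark}
Scaman et al.\ \cite{Scaman} showed that black-box methods need order $\sqrt{\kappa\chi}$ communication rounds per digit, on a worst-case graph and in unrestricted dimension. For $\omega\ge4$, the class $\Lc(\omega)$ contains a compressor that transmits only once every $\lfloor\omega/4\rfloor$ iterations. In their model, the term $\omega\sqrt{\kappa\chi}$ is thus optimal among all methods.
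\end{remark}

\begin{remark}\label{rem:edge}
Theorem \ref{th:lin} remains true if each edge has its own compressor in $\Lc(\omega)$, used for both endpoints, and the updates in \eqref{eq:alg} use the difference of the two observers on that edge. Hence different links may refresh different coordinates at different times. See the end of Appendix \ref{app:lin}.
\end{remark}

\subsection{General Compressors}

\begin{theorem}\label{th:gen}
Let Assumptions \ref{as:f} and \ref{as:g} hold, and let $\Cb\in\Sc(\omega)$. With
\[
\eta L_f=\min\{\tfrac12,\ \theta(\kappa/\chi)^{1/2},\ \theta(\kappa/\chi)^{1/3}\},\qquad a=\theta,\qquad b=\frac{\theta^3}{8(\eta L_f+\theta)},
\]
DPD-OC satisfies $\|x_i(t)-s^*\|^2=O((1-\gamma)^t)$, where
\[
1/\gamma\le K\big(\kappa+\omega\sqrt{\kappa\chi}+\omega\kappa^{2/3}\chi^{1/3}\big).
\]
\end{theorem}

For $f_i(x)=\frac12\|x-y_i\|^2$, this gives average consensus in $O(\omega\sqrt\chi)$ iterations per digit. For deterministic contractive compressors, it improves on the bounds $O(\omega\chi^2)$ of \cite{Choco} and $O(\omega\sqrt\chi\log\chi)$ of \cite{Ascent}.

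\subsection{Sharpness}

For $\chi\ge2$, let $\mathrm G_\chi$ be the four-cycle whose edge weights are alternately proportional to $1$ and $1/(\chi-1)$. Its Laplacian has condition number $\chi$.

\begin{theorem}\label{th:low}
Let $\kappa,\chi\ge2$ and $\omega,d\ge4$. Run DPD-OC on $\mathrm G_\chi$, with quadratic objectives satisfying Assumption \ref{as:f}.
\begin{itemize}
\item[a)] If some gains guarantee the rate $\gamma$ for all such objectives and all $\Cb\in\Lc(\omega)$, then $1/\gamma\ge c(\kappa+\omega\sqrt{\kappa\chi})$.
\item[b)] If they do so for all $\Cb\in\Sc(\omega)$, then $1/\gamma\ge c(\kappa+\omega\sqrt{\kappa\chi}+\omega\kappa^{2/3}\chi^{1/3})$.
\end{itemize}
There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0\chi$, b) holds already for the time-invariant $\omega$-contractive compressors.
\end{theorem}

This is a statement about classes of compressors, as are the lower bounds in \cite{Huang}. It shows that no analysis using only contractivity can improve Theorem \ref{th:gen}. It does not say that Top-$k$ attains the bound.

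\begin{remark}
Here is an informal reason for the two exponents. Eliminating $v$ from the flow underlying \eqref{eq:alg} gives, with $F(x)=\sum_if_i(x_i)$ and $e=\hat x-x$,
\[
\ddot x+(\eta\nabla^2F(x)+aL)\dot x+bLx=-aL\dot e-bLe .
\]
The dual variable thus supplies inertia. The least damped oscillations have low curvature and move all nodes almost together. With a linear compressor, $Le$ depends only on the relative velocities of the nodes, which are small in these oscillations. A nonlinear compressor can turn their common velocity into disagreement and so feed energy into them.
\end{remark}

\section{Comparison with Direct Compression}\label{sec:dc}

Direct compression meets the same obstruction even with the simplest linear compressor.

\begin{theorem}\label{th:dc}
There are absolute constants $d_0,\kappa_0$ with the following property. Let $d\ge d_0$, $\chi\ge2$ and $\kappa\ge\kappa_0\chi$. If some gains guarantee the rate $\gamma$ for DPD-DC with $\Cb_{\rm cyc}$ on $\mathrm G_\chi$, for all quadratic objectives satisfying Assumption \ref{as:f}, then
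\[
1/\gamma\ge c\,d\,\kappa^{2/3}\chi^{1/3}.
\]
\end{theorem}

For example, take $\chi=2$ and $d=\lceil\sqrt\kappa\rceil$ with $\kappa$ large. With the same one-scalar messages, DPD-OC needs $O(\kappa)$ iterations per digit and DPD-DC needs $\Omega(\kappa^{7/6})$ in the worst case. The cause is the order in which the coordinates are visited. It adds a rotation to the dual feedback, which destabilizes a slow oscillation. Related effects of cyclic order are known for multi-block ADMM \cite{ADMM} and coordinate descent \cite{SunYe}.

\section{Conclusion}\label{sec:con}

For smooth, strongly convex local objectives and constant gains, we found the worst-case complexity of DPD-OC over linear compressors and over all compressors with a given tracking time. The thresholds for free compression are of order $\sqrt{\kappa/\chi}$ and $(\kappa/\chi)^{1/3}$. For DPD-DC we proved only a lower bound, and whether it is attained remains open. So do the exact rate of Top-$k$ and the case in which only the sum of the objectives is strongly convex.

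\begin{appendices}

\section{Proof of Proposition \ref{prop} and the Error System}\label{app:pre}

For a linear compressor, let $\Phi(t,s)$ be the transition matrix of \eqref{eq:track}. Uniform exponential stability means that $\|\Phi(t,s)\|\le\Gamma(1-1/\tau)^{t-s}$ for some $\Gamma,\tau\ge1$. Variation of constants then gives a). In b), $\|\Phi(t,s)\|\le1$, and $\Phi(t,s)=0$ for $t-s\ge T$, so we may take $\Gamma=2$ and $\tau=2T$. Part c) follows by induction, with $\Gamma=1$ and $\tau=\omega$. \hfill$\square$

\medskip
Put $x^*=\mathbf 1_n\otimes s^*$, $F(x)=\sum_if_i(x_i)$, $m=\eta\mu$ and $\ell=\eta L_f$. Define
\[
\begin{gathered}
x_t=x(t)-x^*,\qquad u_t=v(t)+\eta\nabla F(x^*),\qquad e_t=\hat x(t)-x(t),\qquad \hat x_t=x_t+e_t,\\
G(y)=\eta\big[F(x^*+y)-F(x^*)-\ip{\nabla F(x^*)}{y}\big],\qquad g_t=\nabla G(x_t),\qquad \Delta_t=x_{t+1}-x_t .
\end{gathered}
\]
We often omit $t$ and mark time $t+1$ by a superscript $+$. Then $u$ stays in the range of $L$, and \eqref{eq:alg} becomes
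\begin{equation}\label{eq:err}
\Delta=-g-u-aL\hat x,\qquad u^+=u+bL\hat x .
\end{equation}
Let $D(x,y)=G(x)-G(y)-\ip{\nabla G(y)}{x-y}$. We use the standard inequalities \cite[Section 2.1]{Nesterov}
\begin{equation}\label{eq:cvx}
\begin{gathered}
D(x,y)\ge\tfrac m2\|x-y\|^2,\qquad D(x,y)\ge\tfrac1{2\ell}\|\nabla G(x)-\nabla G(y)\|^2,\\
\max\{m\|x\|^2,\ \|g\|^2/\ell,\ G(x)\}\le\ip xg .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:obs}
Let $\Cb\in\Sc(\omega)$ and $1-1/(4\omega)\le\rho\le1$. Along DPD-OC, for every $T$,
\[
\sum_{t\le T}\rho^{-t}\|e_t\|^2\le K\omega^2\Big(\|e_0\|^2+\sum_{t<T}\rho^{-t}\|\Delta_t\|^2\Big).
\]
If $\Cb$ is linear, the same holds with $\|\cdot\|_L$ in place of $\|\cdot\|$.
\end{lemma}

\noindent\emph{Proof.} Each block of $-e$ solves \eqref{eq:track}, driven by the corresponding block of $\Delta$. Since $(1-1/\tau)\rho^{-1/2}\le1-3/(4\tau)$, the weighted kernel in Definition \ref{def:track} has sum at most $K\omega$. Apply Young's convolution inequality and sum over the nodes. If $\Cb$ is linear, the blocks of $-L^{1/2}e$ also solve \eqref{eq:track}, driven by the blocks of $L^{1/2}\Delta$. \hfill$\square$

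\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

The gains satisfy
\begin{equation}\label{eq:par1}
\ell\le\tfrac12,\qquad m\ell\chi\le\theta^2,\qquad\text{and hence}\qquad m\le m\sqrt\chi\le\theta .
\end{equation}
The constants $K$ below do not depend on $c_0$. The storage function $S$ that we use is a time-domain form of a Zames--Falb multiplier \cite{ZF}; see \cite{LRP} for such multipliers in optimization. The point is to match its memory $1/\theta$ to the tracking time.

\emph{Step 1: averages over the past.} Define probability measures by $\nu_0=\delta_{x_0}$ and $\nu_{t+1}=(1-\theta)\nu_t+\theta\delta_{x_t}$. Set
\[
p=\theta\!\int(x-y)\,\nu(dy),\qquad k=\int(g-\nabla G(y))\,\nu(dy),\qquad S=\int D(x,y)\,\nu(dy),\qquad w=\Delta-p .
\]
Directly from the definitions,
\begin{equation}\label{eq:rec}
p^+=p+\theta w,\qquad k^+=(1-\theta)k+g^+-g,\qquad w^+=(1-\theta)w+\Delta^+-\Delta .
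\end{equation}
Integrate the identity $D(x^+,y)=D(x,y)+\ip{g^+-\nabla G(y)}{\Delta}-D(x,x^+)$ against $\nu^+$. This gives
\begin{equation}\label{eq:S}
S^+=(1-\theta)S+\ip{k^+}{\Delta}-D(x,x^+).
\end{equation}
Introduce a dissipation and a norm,
\[
\Dc=\|w\|^2+\|p\|_L^2+\theta S,\qquad \|y\|_\sharp^2=\|y\|_L^2+\tfrac m\theta\|y\|^2 .
\]
Jensen's inequality and \eqref{eq:cvx} give
\begin{equation}\label{eq:jen}
\|k\|^2\le2\ell S,\qquad \tfrac m\theta\|p\|^2\le2\theta S,\qquad\text{and hence}\qquad\|\Delta\|_\sharp^2\le4\Dc .
\end{equation}
The dual norm $\|\cdot\|_*$ of $\|\cdot\|_\sharp$ satisfies $\|Ly\|_*\le\|y\|_L$ and $\frac12\|y\|^2\le\|y\|_*^2\le\frac\theta m\|y\|^2$.

\emph{Step 2: the filtered equation.} Let
\[
h=w+k+\theta Lx+Lp,\qquad \Ec=\|h\|_*^2,\qquad \psi=\Delta^+-\Delta+g^+-g .
\]
By \eqref{eq:rec},
\begin{equation}\label{eq:h}
h^+-(1-\theta)h=\psi+2\theta L\Delta+\theta^2Lx .
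\end{equation}
By \eqref{eq:err}, $\psi=-\theta^2L(x+e)-2\theta L(\Delta+e^+-e)$. Therefore $\zeta=h+2\theta Le$ obeys $\zeta^+=(1-\theta)\zeta+\theta^2Le$. For $1-\theta/4\le\rho\le1$, Young's convolution inequality and Lemma \ref{lem:obs} yield
\begin{equation}\label{eq:E}
\sum_{t\le T}\rho^{-t}\Ec_t\le\frac Km\|\zeta_0\|^2+K\theta^2\sum_{t\le T}\rho^{-t}\|e_t\|_L^2\le K_0+Kc_0^2\sum_{t<T}\rho^{-t}\Dc_t ,
\end{equation}
where $K_0=K(\|\zeta_0\|^2/m+\|e_0\|_L^2)$. This is the only use of linearity.

\emph{Step 3: dissipation.} Substitute $k^+=h^+-w^+-\theta Lx^+-Lp^+$ into \eqref{eq:S}. Using \eqref{eq:rec} and $\Delta=w+p$,
\begin{align*}
\ip{w^+}{\Delta}&=\tfrac12\big(\|\Delta^+\|^2-\|\Delta\|^2-\|\Delta^+-\Delta\|^2\big)+\tfrac{1-\theta}{2\theta}\big(\|p^+\|^2-\|p\|^2\big)+(1-\theta)(1-\tfrac\theta2)\|w\|^2,\\
\theta\ip{Lx^+}{\Delta}&\ge\tfrac\theta2\big(\|x^+\|_L^2-\|x\|_L^2\big),\\
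\ip{Lp^+}{\Delta}&=\|p\|_L^2+(1+\theta)\ip{Lp}{w}+\theta\|w\|_L^2\ \ge\ \tfrac{1-\theta}2\|p\|_L^2-\tfrac{1+\theta}2\|w\|^2 .
\end{align*}
Hence, for $\theta\le1/12$, the function
\[
V=S+\tfrac12\|\Delta\|^2+\tfrac{1-\theta}{2\theta}\|p\|^2+\tfrac\theta2\|x\|_L^2
\]
satisfies
\[
V^+-V\le-\tfrac13\Dc+\ip{h^+}{\Delta}+\tfrac12\|\Delta^+-\Delta\|^2-D(x,x^+).
\]
Since $\ell\le\frac12$, we have $\frac12\|\Delta^+-\Delta\|^2\le\|g^+-g\|^2+\|\psi\|^2\le D(x,x^+)+\|\psi\|^2$. Eliminating $Lx$ from \eqref{eq:h} by the definition of $h$ gives
\[
\psi=h^+-h-2\theta L\Delta+\theta(w+k+Lp).
\]
By \eqref{eq:jen}, $\|\psi\|^2\le K(\Ec+\Ec^++\theta\Dc)$ and $\ip{h^+}{\Delta}\le2\sqrt{\Ec^+\Dc}$. For small $\theta$ we conclude that
\begin{equation}\label{eq:V}
V^+-V\le-\tfrac14\Dc+K(\Ec+\Ec^+).
\end{equation}

\emph{Step 4: a cross term.} As usual for damped second-order systems, we add a product of position and velocity, $X=\frac m\theta\ip p{\Pi x}$. Since $\|\Pi x\|^2\le\chi\|x\|_L^2$, \eqref{eq:par1} gives $|X|\le\|p\|\,\|x\|_L\le2V$. Also,
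\[
X^+-X=\tfrac m\theta\ip{p^+}{\Pi\Delta}+m\ip{h-k-Lp}{\Pi x}-m\theta\|x\|_L^2 .
\]
The first term is at most $K\Dc$ by \eqref{eq:jen}. The second is at most
\[
m\|x\|_L\Big(\sqrt{(1+m\chi/\theta)\Ec}+\sqrt{2\ell\chi S}+\|p\|_L\Big)\le\tfrac{m\theta}2\|x\|_L^2+K(\Dc+\Ec),
\]
by \eqref{eq:par1}. Moreover, $mV\le K\Dc+\frac{m\theta}2\|x\|_L^2$ by \eqref{eq:jen}. Thus
\[
X^+-X\le-mV+K(\Dc+\Ec).
\]
Combine this with \eqref{eq:V}. For a small absolute $\epsilon\le\frac14$, the function $U=V+\epsilon X$ lies in $[V/2,3V/2]$ and satisfies
\[
U^+\le\rho U-\tfrac18\Dc+K(\Ec+\Ec^+),\qquad \rho=1-\epsilon m/2 .
\]

\emph{Step 5: closing the loop.} Multiply by $\rho^{-t-1}$, sum over $t<T$, and apply \eqref{eq:E}:
\[
\rho^{-T}U_T+\big(\tfrac18-Kc_0^2\big)\sum_{t<T}\rho^{-t}\Dc_t\le U_0+KK_0 .
\]
For small $c_0$ this gives $V_t\le K(U_0+K_0)\rho^t$. Since $\|\Delta_t\|^2\le2V_t$, the sequence $x_t$ has a limit $x_\infty$, and
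\[
\|x_t-x_\infty\|^2\le Km^{-2}(U_0+K_0)\rho^t .
\]
Since $V_t\to0$, the limit is a consensus vector. Summing \eqref{eq:err} over the nodes shows that the blocks of $\nabla G(x_\infty)$ sum to zero. By strong convexity, $x_\infty=0$. The theorem follows with $\gamma=\epsilon m/2$, because $m=\min\{1/(2\kappa),\theta/\sqrt{\kappa\chi}\}$. \hfill$\square$

\medskip
For Remark \ref{rem:edge}, write $L=\mathcal B^T\mathcal B$, where $\mathcal B$ is the weighted incidence matrix. The feedback term is now $Lx+\mathcal B^T\varepsilon$. Each edge block of $-\varepsilon$ solves \eqref{eq:track} for the compressor of that edge, driven by the corresponding block of $\mathcal B\Delta$. Put $e=\mathcal B^\dagger\varepsilon$. Then $Le=\mathcal B^T\varepsilon$ and $\|e\|_L\le\|\varepsilon\|$, while $\|\mathcal B\Delta\|=\|\Delta\|_L$. So \eqref{eq:E} holds with $\|\varepsilon_0\|$ in place of $\|e_0\|_L$, and the rest of the proof is unchanged.

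\section{Proof of Theorem \ref{th:gen}}

Let $\Lambda=(\ell+\theta)/\theta^2$, so that $b=a/(8\Lambda)\le\theta^2/8$. The choice of $\ell$ gives $m\ell\chi(\ell+\theta)\le2\theta^3$. Consequently,
\begin{equation}\label{eq:par2}
m\ell\chi\le16b,\qquad m\le2\theta,\qquad m\Lambda\le4,\qquad \max\{m,\ell,\theta,1/\Lambda\}\le\Lambda\theta^2 .
\end{equation}
Write $\|y\|_\dagger^2=\ip y{L^\dagger y}\le\chi\|y\|^2$. We combine the usual primal-dual energy $E$ with the augmented Lagrangian $P$ and a cross term $Y$:
\[
E=\tfrac12\|x\|^2+\tfrac1{2b}\|u\|_\dagger^2,\qquad P=G(x)+\ip ux+\tfrac a2\|x\|_L^2,\qquad Y=\tfrac mb\ip{L^\dagger u}{x}.
\]
Put
\[
V=E+\Lambda P,\qquad \Dc=\ip xg+a\|\hat x\|_L^2+\Lambda\|\Delta\|^2,\qquad \Ec=\Lambda\theta^2\|e\|^2 .
\]

From \eqref{eq:err},
\[
E^+-E=-\ip xg-(a-\tfrac b2)\|\hat x\|_L^2-\ip{\Delta+g}{e}+\tfrac12\|\Delta\|^2 .
\]
For $P$, use smoothness, $g+u+aLx=-\Delta-aLe$ and $x^+=\hat x-e+\Delta$. For small $\theta$,
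\begin{align*}
P^+-P&\le-\big(1-\tfrac{\ell+a}2\big)\|\Delta\|^2-a\ip{Le}{\Delta}+b\ip{L\hat x}{\hat x-e+\Delta}\\
&\le-\tfrac12\|\Delta\|^2+2b\|\hat x\|_L^2+K\theta^2\|e\|^2 .
\end{align*}
We have $|\ip ge|\le\frac12\ip xg+\frac\ell2\|e\|^2$ and $|\ip\Delta e|\le\frac\Lambda8\|\Delta\|^2+\frac2\Lambda\|e\|^2$. Together with \eqref{eq:par2} and $\Lambda\ge1/\theta$, these give
\begin{equation}\label{eq:V2}
V^+-V\le-\tfrac14\Dc+K\Ec .
\end{equation}

Next, $\Lambda|\ip ux|\le\frac1{4b}\|u\|_\dagger^2+\frac{\Lambda a}8\|x\|_L^2$. This implies $V\ge E/2$. With \eqref{eq:cvx} and \eqref{eq:par2}, it also implies
\[
mV\le\tfrac mb\|u\|_\dagger^2+K(\Dc+\Ec).
\]
The cross term satisfies $|Y|\le m\sqrt{\chi/b}\,E\le4E\le8V$, and
\begin{align*}
Y^+-Y&=-\tfrac mb\ip{L^\dagger u}{u+g+aL\hat x}+m\ip{\Pi\hat x}{x^+}\\
&\le-\tfrac m{2b}\|u\|_\dagger^2+\tfrac mb\big(\chi\|g\|^2+a^2\|\hat x\|_L^2\big)+Km\big(\|x\|^2+\|e\|^2+\|\Delta\|^2\big)\\
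&\le-\tfrac m2V+K(\Dc+\Ec).
\end{align*}
In the last line we used $m\ell\chi/b\le16$ and $ma/b=8m\Lambda\le32$.

For a small absolute $\epsilon$, the function $U=V+\epsilon Y$ therefore lies in $[V/2,3V/2]$, and by \eqref{eq:V2},
\[
U^+\le\rho U-\tfrac18\Dc+K\Ec,\qquad \rho=1-\epsilon m/3 .
\]
By Lemma \ref{lem:obs},
\[
\sum_{t<T}\rho^{-t}\Ec_t\le K\Lambda\|e_0\|^2+Kc_0^2\sum_{t<T}\rho^{-t}\Dc_t .
\]
Summing as in Step 5 above, with $c_0$ small, gives $\|x_t\|^2\le8U_t\le K(U_0+\Lambda\|e_0\|^2)\rho^t$. Since $m=\ell/\kappa$, this is the stated rate. \hfill$\square$

\section{Proof of Theorem \ref{th:low}}\label{app:low}

\emph{Preliminaries, also used for Theorem \ref{th:dc}.} Since $a$ and $b$ are arbitrary, we may rescale the weights. Label the nodes of $\mathrm G_\chi$ by pairs of signs. Give weight $1/2$ to the edges that change the first sign, and $\lambda/2$ to the others, where $\lambda=1/(\chi-1)\le2/\chi$. The eigenvalues of $L$ are $0,\lambda,1,1+\lambda$. If all data depend only on the first sign, the system reduces to two nodes $\pm$, with $(L\hat x)_\pm=\pm\frac12(\hat x_+-\hat x_-)$.

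We take $s^*=0$ and denote the Hessian of $\eta f_i$ by $H_i$. Any $H_i$ with $mI\preceq H_i\preceq\ell I$ is allowed. Any $u_0$ in the range of $L$ can be produced by the linear terms of the $f_i$.

If all $H_i=\sigma I$, the consensus mode obeys $x^+=(1-\sigma)x$. Taking $\sigma=\ell$ and $\sigma=m$ gives, for either algorithm and any compressor,
\begin{equation}\label{eq:cons}
\ell<2,\qquad \gamma\le2m\le4/\kappa .
\end{equation}
In particular, $m<1$. For identical Hessians and a linear compressor, the eigenvectors of $L$ decouple. In the linear examples below, $L\hat x$ and $u$ are determined by finitely many consecutive values of $x$. So the guaranteed rate bounds all characteristic roots. If these roots have modulus at most $r<1$, the characteristic polynomial $P$ satisfies
\begin{equation}\label{eq:roots}
|P'(1)/P(1)|\le\deg P/(1-r).
\end{equation}

\begin{lemma}\label{lem:scale}
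Let $\kappa\ge\chi$ and $R\ge1$. Suppose that positive numbers $\bar\gamma,M,B,\Sigma$ satisfy
\[
R\kappa^{-2/3}\chi^{-1/3}\le\bar\gamma\le\min\{2M,\ 16B/(\chi\Sigma)\},\qquad \Sigma\ge\kappa M/2 .
\]
Then $\min\{\Sigma,\ B\Sigma,\ B/M,\ B^2/M\}\ge cR$.
\end{lemma}

\noindent\emph{Proof.} Up to constant factors, these four numbers are at least $\kappa\bar\gamma$, $\chi\kappa^2\bar\gamma^3$, $\chi\kappa\bar\gamma$ and $\chi^2\kappa^2\bar\gamma^3$, respectively. \hfill$\square$

\medskip
\emph{Proof of a).} Take $\Cb(y,t)=y$, $H_i=\ell I$ and the eigenvalue $\lambda$. The characteristic polynomial is
\[
P(z)=z(z-1)(z-1+\ell)+\lambda\big(a(z-1)+b\big).
\]
Its roots have modulus at most $1-\gamma/2$. By \eqref{eq:roots}, $\ell/(\lambda b)\le6/\gamma$, so
\begin{equation}\label{eq:slow}
\gamma\le12b/(\chi\ell).
\end{equation}

Now let $T=\lfloor\omega/4\rfloor$, and let $\Cb(y,t)$ equal $y$ when $T$ divides $t$, and $0$ otherwise. Take $H_i=mI$ and the eigenvalue $1$. Over one period,
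\[
\hat x_T=x_0,\qquad u_T=u_0+b\big(\hat x_0+(T-1)x_0\big),
\]
and the coefficient of $u_0$ in $x_T$ is $-(1-(1-m)^T)/m$. The $3\times3$ period map $\mathcal M$ is stable, so
\[
8\ge|\det(I-\mathcal M)|=bT\,\frac{1-(1-m)^T}m\ge\frac{bT^2}{1+mT}.
\]
With \eqref{eq:slow}, this gives $\gamma\le K(1+mT)/(\kappa\chi mT^2)$. If $mT\le1$, multiply by $\gamma\le2m$ to get $\gamma^2\le K/(\kappa\chi T^2)$. Otherwise $\gamma\le K/(\kappa\chi T)$. Together with \eqref{eq:cons}, this proves a).

\medskip
\emph{Proof of b).} For $\kappa<\kappa_0\chi$, b) follows from a). Let $\kappa\ge\kappa_0\chi$. Then $\omega\kappa^{2/3}\chi^{1/3}\ge\omega\sqrt{\kappa\chi}$, so by \eqref{eq:cons} it is enough to show that $\omega\gamma<R\kappa^{-2/3}\chi^{-1/3}$ for a large absolute $R$. Suppose not, and put
\[
\bar\gamma=\omega\gamma,\qquad A=\omega a,\qquad B=\omega^2b,\qquad M=\omega m,\qquad \Sigma=\omega\ell .
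\]
The identity is a time-invariant contractive compressor, so \eqref{eq:slow} holds and Lemma \ref{lem:scale} applies. We now construct such a compressor with a divergent trajectory.

Identify four real coordinates with $\mathbb C^2$. The other coordinates have curvature $\ell$ and stay at zero. Let $J=\operatorname{diag}(1,-1)$, $\xi=(\cos\phi,\sin\phi)^T$, and
\[
H_+=\ell I-(\ell-m)\xi\xi^T,\qquad H_-=JH_+J .
\]
Let $s=i\nu$ with $0<\nu\le1$, and $z=1+s/\omega$, so that $|z|>1$. Consider
\[
x_+=(p,q)^Tz^t,\qquad \hat x_+=(\hat p,1)^Tz^t,\qquad u_+=\tfrac b{z-1}(0,1)^Tz^t,
\]
and let the variables of node $-$ be their images under $J$. This solves \eqref{eq:err} if
\[
p=-\Psi\sin\phi\cos\phi,\qquad q=-\Psi\sin^2\phi-\frac{A+B/s}{s+\Sigma},\qquad\text{where}\quad\Psi=\frac{(A+B/s)(\Sigma-M)}{(s+M)(s+\Sigma)} .
\]
We claim that $\nu$ and $\phi$ can be chosen so that
\begin{equation}\label{eq:flut}
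6|q-1|+2\nu<\nu|p| .
\end{equation}

Assume this for now. By perturbing $\phi$, we may suppose that $q\ne1$. Put $\hat p=p/(1+s/3)$ and
\[
y=(p-\hat p,\ q-1)^T=(s\hat p/3,\ q-1)^T,\qquad y'=\tfrac s\omega(\hat p,1)^T .
\]
Then $\|y\|\ge\nu|p|/4$, and \eqref{eq:flut} gives
\[
\|y-y'\|\le(1-3/\omega)\|y\|+(3|q-1|+\nu)/\omega\le(1-1/\omega)\|y\| .
\]
Both entries of $y$ are nonzero, so $y$ and $Jy$ span different complex lines. Define $\Cb(\alpha y)=\alpha y'$ and $\Cb(\alpha Jy)=\alpha Jy'$ for $\alpha\in\mathbb C$, and let $\Cb$ be the identity elsewhere. This map is $\omega$-contractive, and the trajectory above satisfies \eqref{eq:oc} at both nodes. The trajectory diverges, which is a contradiction.

It remains to prove \eqref{eq:flut}. Let $A_0$ be a large absolute constant.

\emph{Case 1: $A+B\ge A_0(1+M)$.} Take $\nu=1$ and $\sin\phi=1/100$. For large $R$ and $\kappa_0$, the ratio $(1+M)/\Sigma=1/\Sigma+1/\kappa$ is as small as we wish. Hence $|\Psi|\ge(A+B)/(4(1+M))\ge A_0/4$. Moreover,
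\[
|p|\ge\frac{|\Psi|}{101},\qquad |q-1|\le1+|\Psi|\Big(10^{-4}+\frac{4(1+M)}\Sigma\Big).
\]
These inequalities imply \eqref{eq:flut}.

\emph{Case 2: $A+B<A_0(1+M)$.} Since $B\ge cRM$, for large $R$ we have $M\le1$ and $A+B\le2A_0$. Fix a small absolute $\epsilon$, require $R\ge\epsilon^{-2}$, and take
\[
\nu=\epsilon B^{3/2},\qquad \sin\phi=\nu/\sqrt B=\epsilon B .
\]
By Lemma \ref{lem:scale}, each of the numbers
\[
\frac{A\nu}B,\qquad \frac M\nu,\qquad \nu,\qquad \frac M\Sigma,\qquad \frac{A+B/\nu}\Sigma
\]
is $O(\epsilon\sqrt B)$. Thus $\Psi\sin^2\phi=-1+O(\epsilon\sqrt B)$. It follows that $|q-1|=O(\epsilon\sqrt B)$ and $\nu|p|=(1+O(\epsilon))\sqrt B$. So \eqref{eq:flut} holds for small $\epsilon$. \hfill$\square$

\section{Proof of Theorem \ref{th:dc}}

We use the preliminaries of Appendix \ref{app:low}. Fix a small absolute $\epsilon$, and then take $R\ge\epsilon^{-2}$ and $d_0\ge1/\epsilon$ large. Suppose that the rate $\gamma=R/(d\kappa^{2/3}\chi^{1/3})$ is guaranteed. Any larger rate would imply this one. Put
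\[
\sigma=\ell/2\in[m,1),\qquad \bar\gamma=d\gamma,\qquad B=db,\qquad M=dm,\qquad \Sigma=d\sigma .
\]
Choose $\kappa_0$ so large that $\bar\gamma\le1$.

\emph{Step 1: restrictions on the gains.} Take identical Hessians $\sigma'I$ with $\sigma'<1$, an eigenvalue $\lambda'$ of $L$, and $r=1-\sigma'$. For coordinate $0$, the map from $(x_0,u_0)$ to $(x_d,u_d)$ is
\[
\begin{pmatrix}r^{d-1}(r-\lambda'a)-\lambda'b\frac{1-r^{d-1}}{\sigma'}&\ -\frac{1-r^d}{\sigma'}\\[2pt]\lambda'b&1\end{pmatrix}.
\]
Its characteristic polynomial satisfies
\[
P(1)=\lambda'b\,\frac{1-r^d}{\sigma'},\qquad P'(1)\ge1-r^d+\lambda'ar^{d-1},
\]
and its roots have modulus at most $(1-\gamma/2)^d\le1-\bar\gamma/4$.

For $(\sigma',\lambda')=(\sigma,\lambda)$, \eqref{eq:roots} gives $\bar\gamma\le16B/(\chi\Sigma)$. With \eqref{eq:cons}, Lemma \ref{lem:scale} now applies. For $(\sigma',\lambda')=(m,1)$, the bounds $P(1)\le4$ and $P'(1)\le4$ give $B\le4(1+M)$ and $a(1-m)^{d-1}\le4$. Since $B\ge cRM$, we obtain
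\[
M\le\tfrac12,\qquad k:=a+B\le14 .
\]

\emph{Step 2: a two-node instance.} Let $\zeta=e^{2\pi i/d}$ and $\varphi_j=(\zeta^{jl})_{l=0}^{d-1}$, with indices modulo $d$. For $0<j<d/2$, let $E_j$ be the real plane spanned by $\operatorname{Re}\varphi_j$ and $\operatorname{Im}\varphi_j$, and let $P_j$ be the orthogonal projection onto it. Choose
\[
j_0=\lfloor d/8\rfloor,\qquad j_1=j_0-1,\qquad j_2=\lfloor d/3\rfloor,
\]
and a linear isometry $J:E_{j_0}\to E_{j_2}$. For $\alpha\in(0,1)$, let $Q_\pm$ be the orthogonal projection onto $\{\sqrt\alpha\,y\pm\sqrt{1-\alpha}\,Jy:y\in E_{j_0}\}$. Set
\[
H_\pm=\sigma I+(m-\sigma)Q_\pm+(1/d-\sigma)P_{j_1}.
\]
The eigenvalues $m$, $1/d$ and $\sigma$ lie in $[m,\ell]$, because $M\le1\le\Sigma$.

Since $\frac12(Q_++Q_-)=\alpha P_{j_0}+(1-\alpha)P_{j_2}$, each $\varphi_j$ is an eigenvector of the averaged resolvent $\frac12\sum_\pm(wI+H_\pm)^{-1}$, with eigenvalue
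\[
\varrho_j(w)=\frac1{w+\sigma}+\pi_j\Big(\frac1{w+\sigma_j}-\frac1{w+\sigma}\Big).
\]
Here $(\pi_j,\sigma_j)$ equals $(\alpha,m)$ for $j=\pm j_0$, $(1,1/d)$ for $j=\pm j_1$, and $(1-\alpha,m)$ for $j=\pm j_2$. For all other $j$, the second term is absent.

We seek a solution in which coordinate $t\bmod d$ of $\frac12(x_+-x_-)$ equals $z^t$. Put $z_j=z\zeta^{-j}$ and $w_j=z_j-1$. The feedback term is then $(L\hat x)_\pm=\pm\frac1d\sum_j\varphi_jz_j^t$, and \eqref{eq:err} is solved by
\[
u_\pm=\pm\frac1d\sum_j\frac b{w_j}\varphi_jz_j^t,\qquad
x_\pm=\mp\frac1d\sum_j\Big(a+\frac b{w_j}\Big)(w_jI+H_\pm)^{-1}\varphi_jz_j^t .
\]
Coordinate $t\bmod d$ of $\varphi_jz_j^t$ is $z^t$. So these formulas are consistent exactly when
\begin{equation}\label{eq:char}
1+\frac1d\sum_j\Big(a+\frac b{w_j}\Big)\varrho_j(w_j)=0 .
\end{equation}
If \eqref{eq:char} has a solution with $|z|>1$ and $\alpha\in(0,1)$, then the real or the imaginary part of this trajectory diverges.

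\emph{Step 3: an unstable root.} Put
\[
z=\zeta^{j_0}e^{s/d},\qquad s=\nu e^{i\vartheta},\qquad \nu=\epsilon B,\qquad -\pi/2\le\vartheta\le0,\qquad s_j=dw_j .
\]
We estimate the terms of \eqref{eq:char}, using Lemma \ref{lem:scale}.

First consider the terms $1/(w_j+\sigma)$. Use partial fractions and the identity $\frac1d\sum_j(z_j-r)^{-1}=r^{d-1}/(z^d-r^d)$. With $r=1-\sigma$, their total contribution is
\[
\Big(a-\frac B\Sigma\Big)\frac{r^{d-1}}{e^s-r^d}+\frac{B/\Sigma}{e^s-1}=O\Big(\frac k\Sigma+\frac B{\Sigma\nu}\Big)=O(\epsilon k).
\]
Here we used $r^{d-1}\le e^{-\Sigma/2}$ and $B\Sigma\ge c\epsilon^{-2}$.

Each of the six remaining terms has the form
\[
\pi_j\Big(a+\frac B{s_j}\Big)\Big(\frac1{s_j+d\sigma_j}-\frac1{s_j+\Sigma}\Big).
\]
\begin{itemize}
\item For $j\in\{-j_0,-j_1,j_2,-j_2\}$, the argument of $z_j$ is bounded away from zero. The term is $\pi_j\,O(k/d)=\pi_j\,O(\epsilon k)$.
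\item For $j=j_1$, we have $s_j=2\pi i+O(\nu+1/d)$. The term is $\dfrac{a+B/(2\pi i)}{1+2\pi i}+O(\epsilon k)$.
\item For $j=j_0$, we have $s_j=s(1+O(\nu))$. The numbers $a\nu/B$, $M/\nu$ and $\nu$ are $O(\epsilon k)$, so the term is $\alpha Bs^{-2}(1+O(\epsilon k))$.
\end{itemize}
Equation \eqref{eq:char} is affine in $\alpha$. Solving it gives a continuous function of $\vartheta$,
\[
\alpha=-\frac{s^2}B\,\beta(\vartheta),\qquad \beta(\vartheta)=1+\frac{a+B/(2\pi i)}{1+2\pi i}+O(\epsilon k).
\]
For small $\epsilon$,
\[
\operatorname{Im}\beta(\vartheta)=-\frac{2\pi a+B/(2\pi)}{1+4\pi^2}+O(\epsilon k)<0 .
\]
Thus $\arg\beta$ is continuous with values in $(-\pi,0)$. The argument $\pi+2\vartheta+\arg\beta(\vartheta)$ of $\alpha$ is negative at $\vartheta=-\pi/2$ and positive at $\vartheta=0$, so it vanishes at an interior point. There $0<\alpha\le K\epsilon^2<1$ and $\operatorname{Re}s>0$, so $|z|>1$. This contradicts the guaranteed rate. \hfill$\square$

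\end{appendices}

\end{document}
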